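\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries Generic full convergence of a proximal subgradient algorithm for constrained multiobjective DC-type optimization}
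\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proximal subgradient algorithm of Tuyen, Dao, and Nghi for minimizing $m$ nonsmooth objectives of difference-of-convex (DC) type over a closed set. Their analysis gives square-summable steps and stationary cluster points. With the same algorithm and the same class of problems, we prove that \emph{every} bounded generated sequence converges once the objectives are perturbed by almost any element of an explicit finite-dimensional space, built from the polynomials of degree at most $2\lfloor 2m/3\rfloor+1$. No convexity of the problem, definability, or Kurdyka--\L ojasiewicz inequality is assumed. Under a piecewise structure that covers the multiobjective proximal gradient method, an arbitrarily small random $C^2$ perturbation almost surely makes the steps summable to every positive power. It lowers the iteration bound from $O(\eps^{-2})$ to $O(\eps^{-\theta})$ for every $\theta>0$. Counterexamples show that a perturbation is necessary, that its degree must grow linearly with $m$, and that smooth perturbations may give convergence without finite length.
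\end{abstract}

\noindent{\bfseries Keywords:}
DC programming, generic convergence, iteration complexity, multiobjective optimization, proximal subgradient algorithm.

\noindent{\bfseries Mathematics Subject Classification (MSC 2020):}
90C26, 90C29, 90C31, 65K05.

\section{Introduction}

Descent methods for multiobjective optimization decrease all objectives at once and leave the final trade-off to the iteration. They include steepest descent \cite{FS}, proximal point methods \cite{BIS}, and proximal gradient methods \cite{TFY}. For nonconvex problems, the standard guarantees are stationarity of cluster points and an $O(\eps^{-2})$ bound on the number of iterations needed to reach accuracy $\eps$; see \cite{FVV} and, for recent variants, \cite{Jiang,PG}. Tuyen, Dao, and Nghi \cite{TDN} extended this approach to objectives $f_i+g_i-h_i$ on an arbitrary closed set, with $f_i$ locally Lipschitz, $g_i$ smooth, and $h_i$ weakly convex. Their main result \cite[Theorem~4.2]{TDN} gives simultaneous descent, square-summable steps, and stationarity of cluster points. It does not assert that the iterates converge.

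Without convexity, convergence of the whole sequence is usually derived from a Kurdyka--\L ojasiewicz (KL) inequality \cite{AMA,ABS}; see \cite{AN,PDAS} for scalar DC-type algorithms. This inequality holds for semialgebraic data, but not for arbitrary Lipschitz functions and closed sets. Another way to exclude pathologies is to perturb the data. For one objective, linear perturbations are the natural choice. Almost every such perturbation of a semialgebraic function has finitely many critical points \cite{DL}, and the critical points of DC functions are controlled by the estimates of Pavlica and Zaj\'i\v{c}ek \cite{PZ} and of Fu, Pokorn\'y, and Rataj \cite{FPR}. Iteration bounds for randomly perturbed scalar problems, mainly under convexity or gradient domination, appear in \cite{CC}.

With $m\geq 2$ objectives there is a new obstacle. Stationary points typically form continua, and the algorithm selects the limiting objective vector after the perturbation has been fixed. This vector supplies $m-1$ free parameters, which can cancel the perturbation. We show, for example, that a linear term added to all objectives need not restore convergence when $m\geq3$.

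Our main result, Theorem~\ref{t:main}, overcomes this obstacle. We add one small function $p$ to all the $g_i$ and leave the algorithm unchanged.
\begin{enumerate}
\item For every problem in the class of \cite{TDN} and almost every weighted polynomial $p$ of degree at most $2\lfloor 2m/3\rfloor+1$, each generated sequence that has a cluster point converges to a stationary point of the perturbed problem.
\item Suppose that the feasible set is a finite union of closed convex sets on which the $f_i$ are weakly convex, and that the $h_i$ are finite maxima of smooth functions. For an explicit random $p\in C^2$, almost surely, each bounded generated sequence has only $O(\eps^{-\theta})$ steps of length at least $\eps$, for every $\theta>0$.
\end{enumerate}
In each statement, one exceptional null set serves all initial points, all admissible stepsizes, and all choices of subgradients and subproblem solutions. Neither statement holds for every $p$. Moreover, the sequences in (i) can have infinite length for all small $p$, so (i) cannot be obtained from the finite-length argument based on the KL inequality. To our knowledge, these are the first results of this kind for nonsmooth multiobjective problems.

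Section~\ref{s:prelim} fixes the setting. Section~\ref{s:crit} bounds the size of sets of approximate critical points, and Section~\ref{s:algo} applies these bounds to the algorithm. Section~\ref{s:examples} contains the counterexamples, and Section~\ref{s:conclu} lists open questions.

\section{Preliminaries}
\label{s:prelim}

We write $\B_L$ for the closed Euclidean ball of radius $L$ about the origin, $|E|$ for the Lebesgue measure of a set $E$, and $\Delta$ for the unit simplex of $\R^m$. The norm $\|p\|_{C^s(V)}$ is the largest supremum norm on $V$ of a partial derivative of $p$ of order at most $s$. The limiting subdifferential and normal cone are denoted by $\partial$ and $N_S$; see \cite{RW}. The letter $C$ denotes a positive constant that may change from line to line, $C_n$ depends only on $n$, and $a\asymp b$ means $a/C\leq b\leq Ca$.

Let $S\subseteq\R^n$ be nonempty and closed, let $U\supseteq S$ be open and convex, and let $I:=\{1,\dots,m\}$. As in \cite{TDN}, we assume throughout that
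\begin{align*}
F=(F_1,\dots,F_m),\qquad F_i=f_i+g_i-h_i,
\end{align*}
where, on $U$, $f_i$ is locally Lipschitz, $g_i$ has an $\ell$-Lipschitz gradient, and $h_i+\frac\beta2\|\cdot\|^2$ is finite and convex. (Convexity of $U$ is implicit in the definition of weak convexity in \cite{TDN}.) Then $\partial h_i$ is nonempty-valued and bounded on compact subsets of $U$, and
\begin{align}\label{eq:weak}
h_i(z)-h_i(x)-\langle u,z-x\rangle\geq-\tfrac\beta2\|z-x\|^2\qquad(x,z\in U,\ u\in\partial h_i(x)).
\end{align}

\begin{definition}
A \emph{perturbation} is a function $p\in C^2(\R^n)$ whose gradient is Lipschitz on $U$. The perturbed problem is
\begin{align}\label{eq:prob}
\min_{x\in S}F^p(x),\qquad F_i^p:=f_i+(g_i+p)-h_i.\tag{MP$_p$}
\end{align}
A point $\bar x\in S$ is \emph{stationary} for \eqref{eq:prob} if, for some $\lambda\in\Delta$,
\begin{align*}
-\nabla p(\bar x)\in\sum_{i\in I}\lambda_i\big(\partial f_i(\bar x)+\nabla g_i(\bar x)-\partial h_i(\bar x)\big)+N_S(\bar x).
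\end{align*}
\end{definition}

Problem \eqref{eq:prob} belongs to the same class as the original one. Its stationary points satisfy the original stationarity condition up to the error $\|\nabla p(\bar x)\|$.

Put $w\equiv1$ if $U$ is bounded and $w(x):=e^{-\|x\|^2}$ otherwise, and let
\begin{align*}
\mathcal P_d:=\{w\pi\mid \pi\text{ is a polynomial on $\R^n$ of degree at most }d\}.
\end{align*}
Its elements are perturbations that are bounded on $U$. The coefficients of $\pi$ identify $\mathcal P_d$ with a Euclidean space. The following consequence of Hermite interpolation is of the type used in multijet transversality and prevalence arguments \cite{GG,HSY}.

\begin{lemma}\label{l:hermite}
Let $q\geq1$, $d\geq2q-1$, $\nu:=q(n+1)(2q-1)$, and $L\geq1$, and let $\mathcal B$ be a ball in $\mathcal P_d$. There is $C$ such that, whenever $c_1,\dots,c_q\in\B_L$ have mutual distances at least $\rho\in(0,1]$ and $J_1,\dots,J_q\subseteq\R\times\R^n$ are Borel sets,
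\begin{align*}
\big|\{p\in\mathcal B\mid (p(c_l),\nabla p(c_l))\in J_l\text{ for all }l\}\big|\leq C\rho^{-\nu}\prod_{l=1}^q|J_l|.
\end{align*}
\end{lemma}
\begin{proof}
Let $\omega_l(x):=\prod_{l'\neq l}\langle x-c_{l'},c_l-c_{l'}\rangle/\|c_l-c_{l'}\|^2$. Its coefficients are $O(\rho^{1-q})$, and $\|\nabla\omega_l(c_l)\|\leq q/\rho$. The polynomial
\begin{align*}
\pi(x):=\sum_{l=1}^q\omega_l(x)^2\big(a_l+\langle v_l-2a_l\nabla\omega_l(c_l),x-c_l\rangle\big)
\end{align*}
has degree at most $2q-1$, and $(\pi(c_l),\nabla\pi(c_l))=(a_l,v_l)$. Multiplication by $w$ acts on these pairs by linear maps whose inverses are uniformly bounded on $\B_L$. Hence the linear map $p\mapsto(p(c_l),\nabla p(c_l))_{l}$ from $\mathcal P_d$ to $\R^{q(n+1)}$ has a right inverse of norm at most $C\rho^{-(2q-1)}$. On the orthogonal complement of its kernel, its Jacobian is therefore at least $\rho^\nu/C$. Fubini's theorem gives the claim.
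\end{proof}

We also use John's theorem \cite{John}: for every compact convex set $T\subseteq\R^n$ with nonempty interior, there are a point $o$ and an ellipsoid $E$ centered at the origin such that $o+E\subseteq T\subseteq o+nE$.

\section{Approximate critical points}
\label{s:crit}

This section proves two estimates for scalar functions, which will be applied to whole families of scalarizations of $F$. For $\Phi\colon A\to\R$ and $x\in A$, let
\begin{align*}
\partial^A_\eps\Phi(x):=\{v\in\R^n\mid\Phi(z)\geq\Phi(x)+\langle v,z-x\rangle-\eps\text{ for all }z\in A\}.
\end{align*}
We omit $A$ when $A=\R^n$.

The first estimate is a functional form of the cap covering of Ewald, Larman, and Rogers \cite{ELR}. Its use for DC functions goes back to \cite{PZ} and \cite[Lemma~3.5]{FPR}; see also \cite[Section~4.3]{DCM}. We need a version for approximate subgradients that also controls function values, so we give a proof.

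\begin{lemma}[Covering]\label{l:cover}
Let $M\geq1$, $r\in(0,1]$, and $\varnothing\neq A\subseteq\B_M$, and let $\Phi,H\colon A\to\R$ be bounded. There are finitely many points $c_j\in A$, numbers $b_j$, and ellipsoids $D_j$, each containing a ball of radius $r$, such that $\sum_j|D_j|\leq C_nM^n$ and the following holds. If $x\in A$, $v\in\partial^A_{r^2}\Phi(x)\cap\B_M$, and $u\in\partial^A_{r^2}H(x)\cap\B_M$, then, for some $j$,
\begin{align*}
\|x-c_j\|\leq C_nr,\qquad u-v\in D_j,\qquad|\Phi(x)-H(x)+\langle u-v,x-c_j\rangle-b_j|\leq C_nr^2.
\end{align*}
\end{lemma}
\begin{proof}
Put $\eps:=r^2$. Let $\widehat\Phi$ be the supremum of the affine functions with slope in $\B_M$ that lie below $\Phi$ on $A$. It is convex and $M$-Lipschitz on $\R^n$. For $x$ and $v$ as in the statement, $\widehat\Phi\geq\Phi(x)-\eps+\langle v,\cdot-x\rangle$. Thus $0\leq\Phi(x)-\widehat\Phi(x)\leq\eps$ and $v\in\partial_\eps\widehat\Phi(x)$. The same applies to $H$, so we may assume that $\Phi$ and $H$ are convex and $M$-Lipschitz on $\R^n$.

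Let $W:=\Phi+H+\frac12\|\cdot\|^2$ and $T(x):=\partial_{2\eps}W(x)$ for $x\in A$. This closed convex set contains a ball of radius $2r$ because of the quadratic term. Testing $y\in T(x)\setminus\{0\}$ at $z=x+y/\|y\|$ shows that $T(x)\subseteq\B_{6M}$. Choose $o(x)$ and $E(x)$ by John's theorem, and put $T^0(x):=o(x)+\frac12E(x)$. Since $|T^0(x)|\geq r^n/C_n$, there is a finite maximal family of points $c_j\in A$ for which the sets $T^0(c_j)$ are pairwise disjoint. Pick $v_j\in\partial\Phi(c_j)$ and $u_j\in\partial H(c_j)$, and set
\begin{align*}
\kappa:=8n+8,\qquad b_j:=\Phi(c_j)-H(c_j),\qquad D_j:=u_j-v_j+2n\kappa E(c_j).
\end{align*}
Each $D_j$ contains a ball of radius $r$, and $\sum_j|D_j|\leq(4n\kappa)^n|\B_{6M}|$.

Now let $x,v,u$ be given, so that $y:=v+u+x\in T(x)$. By maximality there are $j$ and $y_0\in T^0(x)\cap T^0(c_j)$. Write $c:=c_j$. Since $y_0-y\in(n+\frac12)E(x)$, the point $y':=y_0+(y_0-y)/(2n+1)$ belongs to $T(x)$. The affine function
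\begin{align*}
\Lambda(\eta):=W(c)-W(x)-\langle\eta,c-x\rangle
\end{align*}
satisfies $\Lambda(y')\geq-2\eps$ because $y'\in T(x)$, and $\Lambda(y_0)\leq2\eps$ because $y_0\in T(c)$. Therefore
\begin{align*}
\Lambda(y)=(2n+2)\Lambda(y_0)-(2n+1)\Lambda(y')\leq(\kappa-2)\eps.
\end{align*}
On the other hand, $\Lambda(y)=e_\Phi+e_H+\frac12\|c-x\|^2$, where
\begin{align*}
e_\Phi:=\Phi(c)-\Phi(x)-\langle v,c-x\rangle\geq-\eps,\qquad e_H:=H(c)-H(x)-\langle u,c-x\rangle\geq-\eps.
\end{align*}
It follows that $\|c-x\|^2\leq2\kappa\eps$ and $e_\Phi,e_H\leq(\kappa-1)\eps$. This proves the first conclusion. It also proves the third, whose left-hand side equals $|e_H-e_\Phi|$.

The bounds on $e_\Phi$ and $e_H$ give $v\in\partial_{\kappa\eps}\Phi(c)$ and $u\in\partial_{\kappa\eps}H(c)$. Taking convex combinations with $v_j$ and $u_j$, we find that $v_j+u_j+c+(v-v_j)/\kappa$ and $v_j+u_j+c+(u-u_j)/\kappa$ both lie in $T(c)$. Their difference lies in $2nE(c)$, which means that $u-v\in D_j$.
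\end{proof}

The second estimate uses a perturbation that is random on infinitely many scales. For $j\geq1$, put $r_j:=2^{-j^2}$ and let $\mathcal Q_j$ consist of the cubes $r_j(z+[0,1)^n)$, $z\in\mathbb Z^n$. Each $Q\in\mathcal Q_j$ has a center $c_Q$ and is the union of $K_j:=2^{(2j+1)n}$ cubes of $\mathcal Q_{j+1}$, its \emph{children}. Fix $\chi\in C^\infty(\R^n)$ equal to $1$ on $[-\frac12,\frac12]^n$ and to $0$ outside $[-1,1]^n$. Let the vectors $\xi_Q$ be independent and uniformly distributed in $\B_1$. For $\sigma>0$, define
\begin{align}\label{eq:random}
p_\sigma:=\sigma\sum_{j=1}^{\infty}P_j,\qquad P_j(x):=\frac{r_j}{j^2}\sum_{Q\in\mathcal Q_j}\langle\xi_Q,x-c_Q\rangle\,\chi\Big(\frac{x-c_Q}{r_j}\Big).
\end{align}
The derivatives of $P_j$ of order $s\leq2$ are bounded by $C_nj^{-2}r_j^{2-s}$. Thus every realization of $p_\sigma$ is a perturbation with $\|p_\sigma\|_{C^2(\R^n)}\leq C_n\sigma$.

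For a function $G$ on a set $A$, let
\begin{align*}
\Crit_{\Gamma,r}(G,A):=\{x\in A\mid G(z)\geq G(x)-\Gamma(\|z-x\|^2+r^2)\text{ for all }z\in A\}.
\end{align*}

\begin{lemma}\label{l:tail}
Let $A\subseteq\R^n$ be compact and let $\Gamma,\sigma>0$. There is $C$ such that, for each continuous $G\colon A\to\R$ and each $N\geq2$, the set $\Crit_{\Gamma,r_N}(G+p_\sigma,A)$ meets at most $N^{CN}$ cubes of $\mathcal Q_N$, except on an event of probability at most $2^nNe^{-N^3}$.
\end{lemma}
\begin{proof}
Let $G_j:=G+\sigma(P_1+\dots+P_j)$. Then $|G+p_\sigma-G_j|\leq C_0r_{j+1}^2$ with $C_0=C_n\sigma$. Put $\Gamma':=\Gamma+2C_0$. Call a child $Q'$ of $Q\in\mathcal Q_j$ \emph{marked} if $\overline{Q'}$ meets $\Crit_{\Gamma',r_{j+1}}(G_j,A\cap\overline Q)$. By compactness, this is a closed condition on finitely many of the random vectors. Let $X_Q\leq K_j$ be the number of marked children of $Q$.

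A cube of $\mathcal Q_1$ is \emph{alive} if it meets $A$. A cube of a later generation is alive if it is a marked child of an alive cube. Every cube of $\mathcal Q_N$ that meets $\Crit_{\Gamma,r_N}(G+p_\sigma,A)$ is alive. It is therefore enough to bound the number $Z_j$ of alive cubes in $\mathcal Q_j$.

We first bound the conditional mean of $X_Q$ by a change of variables in the spirit of Minty \cite{Minty}. Fix $Q\in\mathcal Q_j$ and all random vectors other than $\xi_Q$, and write $r:=r_{j+1}$. On $A\cap\overline Q$, the function $G_j$ is a fixed function plus $\langle v,\cdot-c_Q\rangle$, where $v$ is uniform in the ball $V$ of radius $\sigma r_j/j^2$ about the origin. Let $V_{Q'}\subseteq V$ be the set of $v$ for which the child $Q'$ is marked. Suppose that $v'\in V_{Q'}$ and $v''\in V_{Q''}$, with corresponding points $x'\in\overline{Q'}$ and $x''\in\overline{Q''}$. Testing each of these points at the other and adding gives
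\begin{align*}
\langle v'-v'',x'-x''\rangle\leq2\Gamma'(\|x'-x''\|^2+r^2).
\end{align*}
If $v'-v''=4\Gamma'e$ with $e:=c_{Q'}-c_{Q''}$, this inequality yields
\begin{align*}
\|e\|^2\leq\|e-(x'-x'')\|^2+r^2\leq(n+1)r^2.
\end{align*}
Hence no point belongs to more than $C_n$ of the sets $V_{Q'}-4\Gamma'c_{Q'}$. These sets lie in a common ball of radius $Cr_j$. The conditional mean of $X_Q$ is thus
\begin{align*}
\sum_{Q'}|V_{Q'}|/|V|\leq Cj^{2n}=:\mu_j.
\end{align*}

Next, split $\mathcal Q_j$ into $2^n$ classes according to the parities of the coordinates of $z$. Fix a class, and condition on all random vectors except those attached to this class. This determines the alive cubes of $\mathcal Q_j$; let $Z$ of them belong to the class. For these cubes, $X_Q$ now depends only on $\xi_Q$, by the choice of the support of $\chi$. So these variables are conditionally independent. As $e^t\leq1+2t$ on $[0,1]$, the conditional mean of $\exp(\sum_QX_Q/K_j)$ is at most $\exp(2\mu_jZ/K_j)$. By Markov's inequality, $\sum_QX_Q\leq2\mu_jZ+N^3K_j$ except with probability at most $e^{-N^3}$.

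Consequently, outside an event of probability at most $2^nNe^{-N^3}$,
\begin{align*}
Z_{j+1}\leq2\mu_jZ_j+2^nN^3K_j\leq CN^{2n}Z_j+2^nN^34^{nN}\qquad(1\leq j<N).
\end{align*}
Iteration gives $Z_N\leq(CN^{2n})^N(Z_1+2^nN^44^{nN})$, which proves the lemma.
\end{proof}

The failure probability is so small that we can treat a continuum of functions simultaneously. The outcome is a bound on near-critical values, in the sense of Yomdin \cite{Yomdin}, for functions that are merely continuous.

\begin{theorem}[Uniform bound on near-critical values]\label{t:sard}
Let $A\subseteq\R^n$ be compact and let $\Gamma,\sigma>0$. Let $\zeta\mapsto G_\zeta$ be a Lipschitz map from a bounded subset of a Euclidean space into the space of continuous functions on $A$ with the supremum norm. Almost surely, for every $\theta>0$ there is $C_\theta$ such that, for all $\zeta$ and all $r\in(0,1]$, the values of $G_\zeta+p_\sigma$ on $\Crit_{\Gamma,r}(G_\zeta+p_\sigma,A)$ can be covered by at most $C_\theta r^{-\theta}$ intervals of length $r^2$.
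\end{theorem}
\begin{proof}
For each $N$, the family $(G_\zeta)$ has an $r_N^2$-net of cardinality $2^{O(N^2)}$. Apply Lemma~\ref{l:tail}, with $\Gamma+2$ in place of $\Gamma$, to every member of the net. By the Borel--Cantelli lemma, almost surely its conclusion holds for all members once $N$ is large.

Let $r_{N+1}<r\leq r_N$ for such an $N$, and let $G$ be a member of the net within $r_N^2$ of $G_\zeta$. Then
\begin{align*}
\Crit_{\Gamma,r}(G_\zeta+p_\sigma,A)\subseteq\Crit_{\Gamma+2,r_N}(G+p_\sigma,A).
\end{align*}
At two points of the latter set in the same cube of $\mathcal Q_N$, the values of $G+p_\sigma$ differ by at most $(\Gamma+2)(n+1)r_N^2$. The values in question are therefore covered by $CN^{CN}(r_N/r_{N+1})^2=e^{O(N\log N)}$ intervals of length $r^2$. Since $1/r\geq2^{N^2}$, this number is $O(r^{-\theta})$ for every $\theta>0$. For the remaining $r$, which are bounded away from zero, use the uniform boundedness of the functions.
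\end{proof}

\section{Convergence analysis}
\label{s:algo}

We recall \cite[Algorithm~1]{TDN}, written for \eqref{eq:prob}. Here $\ell_p$ is a common Lipschitz constant of the gradients $\nabla(g_i+p)$ on $U$.

\begin{algorithm}\label{algo}
Start from $x^0\in S$, and fix $\bar\gamma>0$ with $\bar\gamma(\ell_p+\beta)<1$. For $k=0,1,\dots$, do the following.

\textbf{Step 1.} Select $\gamma_k\in(0,\bar\gamma]$ and $u_i^k\in\partial h_i(x^k)$, and form the models
\begin{align*}
\psi_i^k(z):=f_i(z)-f_i(x^k)+\langle\nabla g_i(x^k)+\nabla p(x^k)-u_i^k,z-x^k\rangle\qquad(i\in I).
\end{align*}

\textbf{Step 2.} Select
\begin{align*}
x^{k+1}\in\argmin_{z\in S}\Big(\max_{i\in I}\psi_i^k(z)+\frac1{2\gamma_k}\|z-x^k\|^2\Big).
\end{align*}
\end{algorithm}

A \emph{run} is an infinite sequence generated in this way with $\liminf_k\gamma_k>0$, the stepsize condition used in \cite{TDN} to obtain stationarity. For a positive integer $L$, a run is of \emph{type $L$} if
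\begin{align*}
\frac1{2\gamma_k}\leq L\qquad\text{and}\qquad\frac1{2\gamma_k}-\frac{\ell_p+\beta}2\geq\frac1L\qquad\text{for all }k.
\end{align*}
Every run is of type $L$ for all large $L$. We write
\begin{align*}
s_k:=\|x^{k+1}-x^k\|,\qquad\delta_k:=\min_{i\in I}\big(F_i^p(x^k)-F_i^p(x^{k+1})\big).
\end{align*}

\begin{remark}\label{r:source}
By \cite[Theorem~4.2]{TDN}, if some $F_i^p$ is bounded below on $S$, then every run satisfies $\sum_ks_k^2<+\infty$ and has only stationary cluster points. It follows that the limit of a convergent run is always stationary. Indeed, such a run is also a run for the intersection of $S$ with a large closed ball that contains the limit in its interior.
\end{remark}

The next lemma refines the descent estimate of \cite{TDN} by keeping track of the optimal value of the subproblem.

\begin{lemma}\label{l:step}
For every run of type $L$ and every $k$, we have $s_k^2\leq L\delta_k$ and
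\begin{align}\label{eq:gap}
\max_{i\in I}\psi_i^k(z)+L\|z-x^k\|^2\geq-\delta_k\qquad\text{for all }z\in S.
\end{align}
\end{lemma}
\begin{proof}
Let $-e_k$ be the optimal value in Step~2. The choice $z=x^k$ shows that $e_k\geq0$. By the descent lemma and \eqref{eq:weak},
\begin{align*}
F_i^p(x^{k+1})-F_i^p(x^k)\leq\psi_i^k(x^{k+1})+\tfrac{\ell_p+\beta}2s_k^2\leq-e_k-s_k^2/L\qquad(i\in I).
\end{align*}
Hence $e_k+s_k^2/L\leq\delta_k$, and both claims follow.
\end{proof}

A small decrease near a given objective vector $a$ severely restricts the value and gradient of $p$. It is essential that the sets in the following lemma depend neither on $p$ nor on the run.

\begin{lemma}\label{l:jets}
Fix $L$ and a ball $\mathcal B\subseteq\mathcal P_d$. There is $C$ with the following property. For every $a\in\R^m$ and $r\in(0,1]$, there are finitely many points $c_j\in\B_L$ and compact sets $J_j\subseteq\R\times\R^n$ with $\sum_j|J_j|\leq Cr^2$ such that, whenever $p\in\mathcal B$ and a run of type $L$ for \eqref{eq:prob} satisfies
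\begin{align*}
x^k\in\B_L,\qquad\delta_k\leq r^2/5,\qquad\|F^p(x^k)-a\|_\infty\leq2r^2/5,
\end{align*}
there is $j$ with $\|x^k-c_j\|\leq Cr$ and $(p(c_j),\nabla p(c_j))\in J_j$.
\end{lemma}
\begin{proof}
We may assume that $A:=S\cap\B_L$ is nonempty. On $A$, define
\begin{align*}
G:=\max_{i\in I}(F_i-a_i),\qquad H:=\sum_{i\in I}\Big(h_i+\frac\beta2\|\cdot\|^2\Big)+\Big(L+\frac\ell2\Big)\|\cdot\|^2,\qquad\Phi:=G+H.
\end{align*}
These functions do not involve $p$. Let $x:=x^k$ and $u:=\sum_i(u_i^k+\beta x)+(2L+\ell)x$. For $z\in A$, put $D(z):=H(z)-H(x)-\langle u,z-x\rangle$. By \eqref{eq:weak}, $D(z)\geq0$ and, for each $i$,
\begin{align*}
D(z)\geq h_i(z)-h_i(x)-\langle u_i^k,z-x\rangle+\Big(L+\frac\ell2\Big)\|z-x\|^2.
\end{align*}
Since $\nabla g_i$ is $\ell$-Lipschitz, it follows that
\begin{align*}
F_i(z)-F_i(x)+\langle\nabla p(x),z-x\rangle+D(z)\geq\psi_i^k(z)+L\|z-x\|^2.
\end{align*}
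The numbers $F_i(x)-a_i$ differ from one another by at most $4r^2/5$. Therefore $G(z)-G(x)\geq\max_i(F_i(z)-F_i(x))-4r^2/5$. Combining these estimates with \eqref{eq:gap} gives
\begin{align*}
\Phi(z)-\Phi(x)-\langle u-\nabla p(x),z-x\rangle\geq-r^2\qquad(z\in A).
\end{align*}
Thus $v:=u-\nabla p(x)\in\partial^A_{r^2}\Phi(x)$ and $u\in\partial^A_0H(x)$. Both vectors lie in $\B_M$ for some $M\geq L$ that depends only on the problem, $L$, and $\mathcal B$.

Take the family $(c_j,b_j,D_j)$ from Lemma~\ref{l:cover}. For some $j$,
\begin{align*}
\|x-c_j\|\leq C_nr,\qquad\nabla p(x)\in D_j,\qquad|G(x)+\langle\nabla p(x),x-c_j\rangle-b_j|\leq C_nr^2.
\end{align*}
Moreover, $|G(x)+p(x)|\leq r^2$, and $\mathcal B$ is bounded in $C^2(\B_L)$. Taylor's formula now yields
\begin{align*}
(p(c_j),\nabla p(c_j))\in J_j:=[-b_j-Cr^2,-b_j+Cr^2]\times(D_j+\B_{Cr}).
\end{align*}
As $D_j$ is convex and contains a ball of radius $r$, we have $|D_j+\B_{Cr}|\leq(1+C)^n|D_j|$. Summing over $j$ completes the proof.
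\end{proof}

For the complexity bound we use the following structure.

\begin{definition}
The problem is \emph{piecewise regular} if
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item\label{P1} $S$ is a finite union of closed convex sets, on each of which every $f_i$ is weakly convex;
\item\label{P2} on $U$, each $h_i$ is the maximum of finitely many functions $h_{ij}$ with Lipschitz gradients.
\end{enumerate}
\end{definition}

This includes the case of an arbitrary closed convex set $S$, arbitrary convex $f_i$, and $h_i=0$, in which Algorithm~\ref{algo} is the proximal gradient method of \cite{TFY}. It also includes cardinality constraints. No further condition is placed on the $g_i$.

\begin{lemma}\label{l:mult}
Suppose that the problem is piecewise regular, and fix $L$ and $\sigma$. There are a finite family $\mathcal A$ of compact subsets of $S\cap\B_L$ and a constant $\Gamma_0>0$ with the following property. For every realization $p$ of $p_\sigma$, every run of type $L$, and every $k$ with $x^k\in\B_L$, there are $A\in\mathcal A$ containing $x^k$ and $\lambda^k\in\Delta$ such that
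\begin{align}\label{eq:mult}
\langle\lambda^k,F^p(z)-F^p(x^k)\rangle\geq-\Gamma_0\|z-x^k\|^2-\delta_k\qquad\text{for all }z\in A.
\end{align}
\end{lemma}
\begin{proof}
For each convex set $S'$ in \ref{P1}, partition $S'\cap\B_L$ into finitely many sets $A^\circ$ on which all the active index sets in \ref{P2} are constant. Let $\mathcal A$ consist of their closures. Suppose that $x^k\in A^\circ\subseteq S'$. The vector $u_i^k$ is a convex combination of the gradients at $x^k$ of the active functions $h_{ij}$, and each of these functions equals $h_i$ on $A:=\overline{A^\circ}$. Hence $h_i(z)-h_i(x^k)-\langle u_i^k,z-x^k\rangle\leq C\|z-x^k\|^2$ on $A$, and so
\begin{align*}
F_i^p(z)-F_i^p(x^k)\geq\psi_i^k(z)-C\|z-x^k\|^2\qquad(z\in A,\ i\in I).
\end{align*}
For a fixed large $L'\geq L$, the functions $\psi_i^k+L'\|\cdot-x^k\|^2$ are convex and continuous on the compact convex set $S'\cap\B_L$. By \eqref{eq:gap} and the minimax theorem, some convex combination of them is at least $-\delta_k$ on this set. Its coefficients give $\lambda^k$.
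\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{t:main}
The following hold for Algorithm~\ref{algo}.
\begin{enumerate}
\item\label{t:main_cvg} Let $d\geq2\lfloor2m/3\rfloor+1$. For Lebesgue-almost every $p\in\mathcal P_d$, every run that has a cluster point converges to a stationary point $\bar x$ of \eqref{eq:prob}, and
\begin{align*}
\|x^k-\bar x\|\leq C\|F^p(x^k)-F^p(\bar x)\|_\infty^\alpha\qquad\text{for all }k.
\end{align*}
Here $\alpha>0$ depends only on $m$ and $n$. For given $p$ and $L$, the constant $C$ is the same for all runs of type $L$ contained in $\B_L$.

\item\label{t:main_rate} Suppose that the problem is piecewise regular, let $\sigma>0$, and let $p=p_\sigma$ be given by \eqref{eq:random}. Almost surely, for all $L$ and $\theta>0$ there is $C$ such that every run of type $L$ satisfies
\begin{align*}
\#\{k\mid x^k\in\B_L,\ \|x^{k+1}-x^k\|\geq\eps\}\leq C\eps^{-\theta}\qquad\text{for all }\eps\in(0,1].
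\end{align*}
In particular, almost surely, every bounded run converges to a stationary point of \eqref{eq:prob} and satisfies
\begin{align*}
\sum_{k=0}^{+\infty}\|x^{k+1}-x^k\|^\theta<+\infty\qquad\text{for every }\theta>0.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:main_cvg}: Put $q:=\lfloor2m/3\rfloor+1$, so that $d\geq2q-1$ and $3q-2m\geq1$. Let $\nu$ be as in Lemma~\ref{l:hermite} and $\alpha:=1/(4\nu+4q)$. Fix $L$ and a ball $\mathcal B\subseteq\mathcal P_d$. For small $r>0$, set $\rho:=r^{2\alpha}$. Call $p\in\mathcal B$ \emph{$r$-bad} if some run of type $L$ has indices $k<l$ with
\begin{align}\label{eq:bad}
x^k,\dots,x^l\in\B_L,\qquad\|F^p(x^k)-F^p(x^l)\|_\infty\leq r^2/5,\qquad\|x^k-x^l\|\geq2q\rho.
\end{align}
We show that the $r$-bad perturbations lie in a set of measure at most $Cr^{1/2}$.

Choose a set $\mathcal N\subseteq\R^m$ of at most $Cr^{-2m}$ points such that every vector $F^p(x)$, with $p\in\mathcal B$ and $x\in S\cap\B_L$, is within $r^2/5$ of $\mathcal N$ in the maximum norm. For $a\in\mathcal N$, take the family $(c_j,J_j)$ from Lemma~\ref{l:jets}. Say that $p$ \emph{hits} $j$ if $(p(c_j),\nabla p(c_j))\in J_j$. Let $Y_a(p)$ be the number of $q$-tuples of indices hit by $p$ whose points $c_j$ have mutual distances at least $\rho$. By Lemma~\ref{l:hermite},
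\begin{align}\label{eq:mean}
\int_{\mathcal B}Y_a(p)\,dp\leq C\rho^{-\nu}\Big(\sum_j|J_j|\Big)^q\leq C\rho^{-\nu}r^{2q}.
\end{align}

Suppose that \eqref{eq:bad} holds, and choose $a\in\mathcal N$ within $r^2/5$ of $F^p(x^k)$. All objectives are nonincreasing along the run. Hence $\delta_t\leq r^2/5$ and $\|F^p(x^t)-a\|_\infty\leq2r^2/5$ for $k\leq t<l$. By Lemmas~\ref{l:step} and~\ref{l:jets}, there are indices $j(t)$ hit by $p$ such that
\begin{align*}
\|x^t-c_{j(t)}\|\leq C_1r/3\qquad\text{and}\qquad s_t\leq C_1r/3\qquad(k\leq t<l),
\end{align*}
where $C_1$ is independent of $r$, $p$, and the run. Let $r$ be so small that $4C_1r\leq\rho$. The numbers $d_t:=\|c_{j(t)}-x^k\|$ satisfy
\begin{align*}
d_k\leq C_1r,\qquad|d_{t+1}-d_t|\leq C_1r,\qquad d_{l-1}\geq(2q-1)\rho.
\end{align*}
So every closed subinterval of $[0,(2q-1)\rho]$ of length $C_1r$ contains some $d_t$. Each of the $q$ intervals $[2e\rho,(2e+1)\rho]$, $e=0,\dots,q-1$, therefore contains at least $\rho/(4C_1r)$ distinct values $d_t$. Points $c_{j(t)}$ that correspond to different intervals are at distance at least $\rho$. Hence $Y_a(p)\geq(\rho/(4C_1r))^q$. By \eqref{eq:mean}, Markov's inequality, and summation over $a\in\mathcal N$, the $r$-bad perturbations lie in a set of measure at most
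\begin{align*}
Cr^{-2m}(r/\rho)^q\rho^{-\nu}r^{2q}=Cr^{3q-2m-1/2}\leq Cr^{1/2}.
\end{align*}

By the Borel--Cantelli lemma, almost every $p\in\mathcal B$ is $2^{-N}$-bad for only finitely many $N$. For such a $p$ there is $C$ such that every run of type $L$ satisfies
\begin{align}\label{eq:holder}
\|x^k-x^l\|\leq C\|F^p(x^k)-F^p(x^l)\|_\infty^\alpha\qquad\text{whenever }x^k,\dots,x^l\in\B_L.
\end{align}
To see this, let $\eta:=\|F^p(x^k)-F^p(x^l)\|_\infty$. If $\eta$ is small and positive, use the least $r=2^{-N}$ with $r^2\geq5\eta$. If $\eta=0$, let $N\to+\infty$. Otherwise use $\|x^k-x^l\|\leq2L$. Taking countably many balls $\mathcal B$, we conclude that almost every $p\in\mathcal P_d$ satisfies \eqref{eq:holder} for every $L$, with $C$ depending on $p$ and $L$.

Fix such a $p$ and a run with a cluster point $\bar x$. By monotonicity and continuity, $F^p(x^k)\to F^p(\bar x)$, so $s_k\to0$. Choose $L\geq\|\bar x\|+3$ such that the run is of type $L$. Then choose $k$ with $\|x^k-\bar x\|\leq1$, with $C\|F^p(x^k)-F^p(\bar x)\|_\infty^\alpha\leq1$, and with $s_t\leq1$ for all $t\geq k$. If $x^k,\dots,x^{l-1}$ are within distance $1$ of $x^k$, then $x^l\in\B_L$, and \eqref{eq:holder} gives $\|x^l-x^k\|\leq1$. By induction the tail of the run stays in $\B_L$, and by \eqref{eq:holder} it is a Cauchy sequence. Its limit $\bar x$ is stationary by Remark~\ref{r:source}. Finally, for any $L$ such that the run is of type $L$ and lies in $\B_L$, let $l\to+\infty$ in \eqref{eq:holder}.

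\medskip
\ref{t:main_rate}: It suffices to treat a fixed $L$. Take $\mathcal A$ and $\Gamma_0$ from Lemma~\ref{l:mult}. Let $R$ bound $\|F^p\|_\infty$ on $S\cap\B_L$ for all realizations of $p$, and put $R':=2+4mR$ and $\Gamma:=\Gamma_0+2R'+1$. For $\zeta=(\mu,b,a)\in\Delta\times[0,2]^m\times[-R,R]^m$, define
\begin{align*}
E(y):=\sum_{i\in I}b_i|y_i-\langle\mu,y\rangle|,\qquad\Psi(y):=\langle\mu,y\rangle+E(y),\qquad G_\zeta(x):=\Psi(F(x)-a).
\end{align*}
Adding the same number to all coordinates of $y$ leaves $E(y)$ unchanged. Thus $G_\zeta+p=\Psi(F^p-a)$. If $\lambda\in\Delta$ and $|\lambda_i-\mu_i|\leq b_i$ for all $i$, the identity $\langle\lambda-\mu,y\rangle=\sum_i(\lambda_i-\mu_i)(y_i-\langle\mu,y\rangle)$ gives
\begin{align}\label{eq:sandwich}
\langle\lambda,y\rangle\leq\Psi(y)\leq\langle\lambda,y\rangle+2E(y)\qquad(y\in\R^m).
\end{align}
The family $(G_\zeta)$ is deterministic and Lipschitz in $\zeta$. Fix a realization $p$ for which Theorem~\ref{t:sard} holds for this family, this $\Gamma$, and every $A\in\mathcal A$.

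Consider a run of type $L$. Fix an integer $T\geq1$, let $\delta\in(0,1]$, and put $\tau:=\delta^{1/T}$. We count the indices $k$ with
\begin{align}\label{eq:level}
x^k\in\B_L\qquad\text{and}\qquad\delta/2<\delta_k\leq\delta.
\end{align}
Group them according to the set $A$ in Lemma~\ref{l:mult} and the integers $\lfloor\log(\lambda_i^k+\delta)/\log(1+\tau)\rfloor$, $i\in I$. There are at most $C(\tau^{-1}\log(2/\delta))^m$ groups. Fix a group, let $\mu$ be one of its multipliers, and set $b_i:=\tau(\mu_i+\delta)$. Then $|\lambda_i^k-\mu_i|\leq b_i$ throughout the group. Write $t_k:=\langle\mu,F^p(x^k)\rangle$.

\emph{Claim.} Let $\eta\in\{1,\tau,\dots,\tau^{T-1}\}$, and let $\mathcal K$ be a nonempty subset of the group whose values $t_k$ lie in an interval of length $\eta$. Then these values are covered by at most $C\delta^{-1/T^2}$ intervals of length $\tau\eta$, where $C$ is independent of $\delta$, $\mathcal K$, and the run.

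To prove it, fix $k_0\in\mathcal K$ and put $a:=F^p(x^{k_0})$, $\zeta:=(\mu,b,a)$, and $r^2:=\tau\eta\geq\delta$. Let $k\in\mathcal K$ and $y:=F^p(x^k)-a$. Because all objectives decrease along the run, the coordinates of $y$ are all nonnegative or all nonpositive. Hence $\sum_i\mu_i|y_i|=|\langle\mu,y\rangle|\leq\eta$, and
\begin{align*}
E(y)\leq\tau\sum_{i\in I}(\mu_i+\delta)\big(|y_i|+|\langle\mu,y\rangle|\big)\leq2\tau\eta+4mR\tau\delta\leq R'r^2.
\end{align*}
By \eqref{eq:sandwich} and \eqref{eq:mult}, for all $z\in A$,
\begin{align*}
(G_\zeta+p)(z)\geq\langle\lambda^k,F^p(z)-a\rangle&\geq\langle\lambda^k,y\rangle-\Gamma_0\|z-x^k\|^2-\delta\\
&\geq(G_\zeta+p)(x^k)-\Gamma(\|z-x^k\|^2+r^2).
\end{align*}
So $x^k\in\Crit_{\Gamma,r}(G_\zeta+p,A)$. Moreover, $(G_\zeta+p)(x^k)$ differs from $t_k-\langle\mu,a\rangle$ by $E(y)\leq R'r^2$. Theorem~\ref{t:sard}, with exponent $1/T^2$, proves the claim because $r\geq\delta$.

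The values $t_k$ of the group lie in at most $2R+1$ intervals of length $1$. Applying the claim $T$ times covers them by $C\delta^{-1/T}$ intervals of length $\tau^T=\delta$. By \eqref{eq:level}, values with different indices differ by more than $\delta/2$, so each interval accounts for at most two indices. Summing over the groups, we find that the number of indices satisfying \eqref{eq:level} is at most
\begin{align*}
C\delta^{-(m+1)/T}\log^m(2/\delta)\leq C\delta^{-(m+2)/T}.
\end{align*}
At most $2R+1$ indices satisfy $x^k\in\B_L$ and $\delta_k>1$. By Lemma~\ref{l:step}, $s_k\geq\eps$ implies $\delta_k\geq\eps^2/L$. Summation over dyadic $\delta\geq\eps^2/L$ gives the bound $C\eps^{-2(m+2)/T}$. As $T$ is arbitrary, the first assertion follows.

For a bounded run, choose $L$ so that the run is of type $L$ and lies in $\B_L$. The first assertion with exponent $\theta/2$, summed over dyadic $\eps$, gives $\sum_ks_k^\theta<+\infty$. The case $\theta=1$ gives convergence, and Remark~\ref{r:source} gives stationarity.
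\end{proof}

\begin{remark}
If some $F_i$ has bounded sublevel sets on $S$, then so does $F_i^p$ for the perturbations in Theorem~\ref{t:main}, because they are bounded on $U$. All runs are then bounded, and hence all runs converge. The constants in \ref{t:main_rate} depend on the dimension, on $\sigma$, and on the realization of $p_\sigma$. The result therefore does not improve dimension-free worst-case bounds for unperturbed problems.
\end{remark}

\section{Counterexamples}
\label{s:examples}

This section shows the limits of Theorem~\ref{t:main}. All examples use one construction, in which additional objectives freeze auxiliary variables and these variables cancel Taylor coefficients of the perturbation.

\begin{lemma}\label{l:freeze}
Let $S_0\subseteq\R^{n_0}$ be compact with $0\in S_0$. Let $f_0$ be Lipschitz, $g_0$ a polynomial, and $h_0$ convex on $\R^{n_0}$. Let $s\geq2$, let $\mathcal M$ be a set of nonzero multi-indices of order at most $s$, and let $m>\#\mathcal M$. Put $Y:=[-1,1]^{\mathcal M}$. There are a problem with $m$ objectives on $S=S_0\times Y$, with $U$ bounded, and a number $\gamma\in(0,\frac1{12}]$ independent of $f_0$ and $h_0$, with the following property.

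For every $p\in C^s$ with $\|p\|_{C^s(U)}\leq1$ there is $\bar y\in Y$ such that, with
\begin{align*}
e(z):=p(z,\bar y)-p(0,\bar y)-\sum_{\kappa\in\mathcal M}\frac{\partial_z^\kappa p(0,\bar y)}{\kappa!}z^\kappa,
\end{align*}
the sequence $(z^k,\bar y)$ is a run for \eqref{eq:prob} whenever $z^0\in S_0$, $u^k\in\partial h_0(z^k)$, and
\begin{align}\label{eq:scalar}
z^{k+1}\in\argmin_{z\in S_0}\Big(f_0(z)-f_0(z^k)+\langle\nabla(g_0+e)(z^k)-u^k,z-z^k\rangle+\frac1{2\gamma}\|z-z^k\|^2\Big).
\end{align}
\end{lemma}
\begin{proof}
Let $U$ be an open ball containing $S$, and let $M:=\max_{z\in S_0}\|(z^\kappa)_{\kappa\in\mathcal M}\|+\sqrt{\#\mathcal M}$. Since $m>\#\mathcal M$, the vertices of a large simplex, repeated if necessary, give vectors $v_1,\dots,v_m$ with $\max_i\langle v_i,y\rangle\geq M\|y\|$ on $\R^{\mathcal M}$. Define
\begin{align*}
f_i(z,y):=f_0(z),\qquad g_i(z,y):=g_0(z)-\sum_{\kappa\in\mathcal M}y_\kappa z^\kappa+\langle v_i,y\rangle,\qquad h_i(z,y):=h_0(z).
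\end{align*}
Choose $\gamma\leq\frac1{12}$ small enough to be an admissible stepsize whenever $\|p\|_{C^2(U)}\leq1$.

The continuous map $y\mapsto(\partial_z^\kappa p(0,y)/\kappa!)_{\kappa\in\mathcal M}$ sends $Y$ into itself. By Brouwer's theorem it has a fixed point $\bar y$, and then $\nabla_z(g_i+p)(z,\bar y)=\nabla(g_0+e)(z)$. At $(z^k,\bar y)$, the objective in Step~2 is the sum of the objective in \eqref{eq:scalar} and
\begin{align*}
\langle\omega,y-\bar y\rangle+\max_{i\in I}\langle v_i,y-\bar y\rangle+\frac1{2\gamma}\|y-\bar y\|^2,
\end{align*}
where $\|\omega\|\leq M$. This last expression is minimized at $y=\bar y$.
\end{proof}

The first example adapts the familiar idea of an oscillating descent path; compare \cite{AMA}.

\begin{example}[The degree must grow linearly with $m$]\label{ex:degree}
\emph{If $d\geq0$ and $m\geq2d+1$, there is a problem with compact feasible set for which every sufficiently small $p\in\mathcal P_d$ admits a nonconvergent run.} In particular, taking $p=0$ shows that the assumptions of \cite{TDN} alone do not imply convergence for any $m$.

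Write $z=(z_1,z_2)$, and let $\mathcal M$ correspond to the $2d$ monomials $z_1^j$ and $z_1^{j-1}z_2$, $1\leq j\leq d$. Take $s=\max\{2,d\}$, $f_0=h_0=0$, $g_0(z)=z_2^2$, and
\begin{align*}
S_0:=\{c(t)\mid t\geq0\}\cup([-1,1]\times\{0\}),\qquad c(t):=(\cos t,\exp(-t)).
\end{align*}
For small $p\in\mathcal P_d$, we have $\phi:=g_0+e=z_2^2(1+\varrho)$, where $\varrho$ is a polynomial with small coefficients. Hence $\|\nabla\phi(z)\|\leq3z_2$ on $S_0$ and $(\phi\circ c)'<0$. Start at $z^0=c(0)$. The minimum in \eqref{eq:scalar} is nonpositive, so
\begin{align*}
\|z^{k+1}-z^k\|\leq2\gamma\|\nabla\phi(z^k)\|\leq z_2^k/2.
\end{align*}
Thus $z^k=c(t_k)$ with $|t_{k+1}-t_k|\leq\log2$.

Suppose that $z^k\to\bar z$. Passing to the limit in \eqref{eq:scalar} gives $\langle\nabla\phi(\bar z),z-\bar z\rangle+\|z-\bar z\|^2/(2\gamma)\geq0$ on $S_0$. Since $(\phi\circ c)'<0$, the point $\bar z$ is not on the curve $c$. Therefore $t_k\to+\infty$. As the increments are at most $\log2$, both $\cos t_k\geq\frac12$ and $\cos t_k\leq-\frac12$ occur infinitely often, a contradiction.
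\end{example}

The second example uses a snowflake curve, in the spirit of Whitney's construction \cite{Whitney}.

\begin{example}[Convergence without finite length]\label{ex:length}
\emph{If $m\geq10$, there is a problem with compact feasible set for which every $p\in C^4$ with $\|p\|_{C^4(U)}\leq1$ admits a run with $\sum_ks_k=+\infty$.} Hence finite length cannot be added to Theorem~\ref{t:main}\ref{t:main_cvg}, whatever the degree.

Take $n_0=2$, $s=4$, $g_0=h_0=0$, and let $\mathcal M$ consist of the nine multi-indices of orders $1$ to $3$. Then $\|\nabla e(z)\|\leq C\|z\|^3$ on $S_0$. There is a curve $c\colon[0,1]\to\R^2$ with $c(0)=0$ and $\|c(t)-c(t')\|\asymp|t-t'|^{2/3}$, namely the von Koch curve with contraction ratio $4^{-2/3}$; see \cite{Assouad}. Let $S_0$ consist of the points $a_j:=c(j^{-1/2})$, $j\in\{1,2,\dots,\infty\}$, and put $d_{jl}:=\|a_j-a_l\|$. For finite $j$ and $l>j$,
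\begin{align*}
\|\nabla e(a_j)\|\leq\frac Cj,\qquad d_{j,j+1}\leq\frac Cj,\qquad d_{jl}\geq\frac1{Cj},\qquad\frac1j-\frac1l\leq Cj^{-1/2}d_{jl}^{3/2}.
\end{align*}
By the last estimate, $f_0(a_j):=K/j$ is Lipschitz on $S_0$. Extend it to a Lipschitz function on $\R^2$.

When $z^k=a_j$, the objective in \eqref{eq:scalar} at $a_l$ is
\begin{align*}
K\Big(\frac1l-\frac1j\Big)+\langle\nabla e(a_j),a_l-a_j\rangle+\frac{d_{jl}^2}{2\gamma}.
\end{align*}
It is at most $(C-K/2)/j^2$ for $l=j+1$, and at least $(K-C)/j^2$ for $l<j$, with $C$ independent of $K$ and $p$. Fix $K>2C$. Every minimizer then has $l>j$ and a negative value. So $X:=jd_{jl}$ satisfies $X^2\leq C(X^{3/2}+X)$, and $X$ is bounded. This gives $j^{-1/2}-l^{-1/2}\leq Cj^{-3/2}$, and hence $l\leq j+C$ when $j$ is large. A run started at $a_{j_0}$ with $j_0$ large therefore has $s_k\geq1/(C(j_0+Ck))$, and its length is infinite.
\end{example}

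\begin{example}[The perturbation in Theorem~\ref{t:main}\ref{t:main_rate} must be rough]
\emph{If $m\geq3$, there is a problem with polynomial objectives on a box for which every $p\in C^3$ with $\|p\|_{C^3(U)}\leq1$ admits a run with $\sum_ks_k^{1/2}=+\infty$.}

Take $S_0=[0,1]$, $f_0=h_0=0$, $g_0(z)=z^3$, $\mathcal M=\{1,2\}$, and $s=3$. Then $|e'(z)|\leq z^2/2$. Starting at $z^0=1$, we obtain $z^{k+1}=z^k-\gamma c_k(z^k)^2$ with $c_k\in[\frac52,\frac72]$. Hence $1/z^{k+1}-1/z^k\asymp1$, and $s_k\asymp(k+1)^{-2}$.
\end{example}

\begin{example}[Condition \ref{P2} cannot be dropped]
\emph{If $m\geq2$, there is a problem with $S$ compact and convex, and with all $f_i$ and $h_i$ convex, for which every $p\in C^2$ with $\|p\|_{C^2(U)}\leq1$ admits a run with $\sum_ks_k^{1/3}=+\infty$.}

Take $S_0=[0,1]$, $g_0=0$, $\mathcal M=\{1\}$, and $s=2$, so that $|e'(z)|\leq z$. For $j\geq1$, put
\begin{align*}
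a_j:=j^{-2},\qquad K:=12(1+1/\gamma),\qquad u_j:=\frac K2\Big(\frac1{j+1}+\frac1{j+2}\Big).
\end{align*}
Let $f_0$ and $h_0$ be continuous, with slopes $K/(j+1)$ and $u_j$, respectively, on $(a_{j+1},a_j)$. Let both have slope $0$ on $(-\infty,0)$ and slope $K$ on $(1,+\infty)$. These functions are convex and Lipschitz, and $u_j\in\partial h_0(a_j)$. The interval $\partial f_0(a_{j+1})$ has midpoint $u_j$ and half-length at least $K/(12j^2)=(1+1/\gamma)a_j$. It therefore contains $u_j-e'(a_j)+(a_j-a_{j+1})/\gamma$. So $z^k:=a_{k+1}$ satisfies \eqref{eq:scalar} with $u^k:=u_{k+1}$, and $s_k\asymp(k+1)^{-3}$.
\end{example}

\section{Conclusion}
\label{s:conclu}

For every problem in the class of \cite{TDN}, almost every perturbation from an explicit finite-dimensional space turns subsequential convergence of the proximal subgradient algorithm into convergence of the whole sequence, simultaneously for all runs. For piecewise regular problems, a small random $C^2$ perturbation also replaces the exponent $2$ in the summability and iteration bounds by any positive exponent.

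Three questions remain open. First, the least degree for which Theorem~\ref{t:main}\ref{t:main_cvg} holds in all dimensions lies between $\lceil m/2\rceil$ and $2\lfloor2m/3\rfloor+1$, and we have not determined it. Second, Example~\ref{ex:degree} concerns a perturbation common to all objectives, and we do not know whether independent linear perturbations of the objectives suffice for convergence. Third, we do not know whether some small random $C^2$ perturbation gives finite length without piecewise regularity.

\begin{thebibliography}{99}
\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{AN} N. T. An and N. M. Nam, Convergence analysis of a proximal point algorithm for minimizing differences of functions, \emph{Optimization} 66 (2017), 129--147.

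\bibitem{Assouad} P. Assouad, Plongements lipschitziens dans $\R^n$, \emph{Bull. Soc. Math. France} 111 (1983), 429--448.

\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{BIS} H. Bonnel, A. N. Iusem, and B. F. Svaiter, Proximal methods in vector optimization, \emph{SIAM J. Optim.} 15 (2005), 953--970.

\bibitem{CC} D. Cortild and C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.

\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Semi-algebraic functions have small subdifferentials, arXiv:1004.0368.

\bibitem{ELR} G. Ewald, D. G. Larman, and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.

\bibitem{FS} J. Fliege and B. F. Svaiter, Steepest descent methods for multicriteria optimization, \emph{Math. Methods Oper. Res.} 51 (2000), 479--494.

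\bibitem{FVV} J. Fliege, A. I. F. Vaz, and L. N. Vicente, Complexity of gradient descent for multiobjective optimization, \emph{Optim. Methods Softw.} 34 (2019), 949--959.

\bibitem{FPR} J. H. G. Fu, D. Pokorn\'y, and J. Rataj, Kinematic formulas for sets defined by differences of convex functions, \emph{Adv. Math.} 311 (2017), 796--832; arXiv:1505.03388.

\bibitem{GG} M. Golubitsky and V. Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{HSY} B. R. Hunt, T. Sauer, and J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992), 217--238.

\bibitem{Jiang} S. Jiang, Auto-conditioned gradient descent methods for multiobjective optimization, arXiv:2611.17949.

\bibitem{John} F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant}, Interscience, 1948, 187--204.

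\bibitem{Minty} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{DCM} \emph{On manifolds with delta-convex regularity}, preprint, arXiv:2612.41362.

\bibitem{PZ} D. Pavlica and L. Zaj\'i\v{c}ek, On the directions of segments and $r$-dimensional balls on a convex surface, \emph{J. Convex Anal.} 14 (2007), 149--167.

\bibitem{PDAS} T. N. Pham, M. N. Dao, N. Amjady, and R. Shah, A proximal splitting algorithm for generalized DC programming with applications in signal recovery, arXiv:2409.01535.

\bibitem{PG} M. E. Pinheiro and G. N. Grapiglia, Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints, arXiv:2411.09466.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{TFY} H. Tanabe, E. H. Fukuda, and N. Yamashita, Proximal gradient methods for multiobjective optimization and their applications, \emph{Comput. Optim. Appl.} 72 (2019), 339--361.

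\bibitem{TDN} N. V. Tuyen, M. N. Dao, and T. V. Nghi, A proximal subgradient algorithm for constrained multiobjective DC-type optimization, arXiv:2512.24717, version of September 3, 2026.

\bibitem{Whitney} H. Whitney, A function not constant on a connected set of critical points, \emph{Duke Math. J.} 1 (1935), 514--517.

\bibitem{Yomdin} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, \emph{Math. Ann.} 264 (1983), 495--515.

\end{thebibliography}

\end{document}
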